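# Detecting Liquidity Disorder Without the Volumes: Minimax Delays for Marked Hawkes Trades-Through

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chevalier, Hafsi and Ly Vath detect changes in liquidity by modelling trades-through as a marked Hawkes process and running a CUSUM procedure whose compensator is computed from the traded volumes. We determine what is lost when the detector sees the time and depth of each trade-through, but not its volume. We consider a one-dimensional subcritical flow with an exponential kernel, finitely many limits and an impact function proportional to $v^\eta$. Its intensity is multiplied by $\rho\neq1$ at an unknown time. Lorden's delay and the average run length $\pi$ are counted in events, and $\pi\to\infty$. With the volumes, the minimax delay has order $\log\pi$. For hidden exponential volumes, this order persists if and only if $\eta\le1$. When $\eta>1$, the exact order is $(\log\pi)^{(2\eta+1)/3}$ for a decrease and $(\log\pi)^{(2\eta-1)(\eta+1)/(3\eta-1)}$ for an increase. For hidden Pareto volumes of index $\nu>\eta$, the order is $\pi^{2\eta/(3\nu)}$, up to a factor $(\log\pi)^{1/3}$. The lower bounds hold for every stopping rule based on times and depths. The upper bounds are attained by an explicit rule that uses only the times.

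**Keywords:** Liquidity Risk, Quickest Detection, Minimax Lower Bounds, Marked Hawkes Processes, Partial Observation, Heavy Tails.

## 1 Introduction

An order that exhausts one or more limits of the book shows that the liquidity on offer was insufficient to absorb it. Such orders, called trades-through, arrive in clusters (Pomponio and Abergel [1]), and Muni Toke and Pomponio [2] model them by Hawkes processes. Chevalier, Hafsi and Ly Vath [3] add marks to this model. Their volumes are exponentially distributed, and an order of volume $v$ raises the intensity by an amount proportional to $v^\eta$. They represent a change of liquidity regime as a multiplication of the intensity by a constant, and they detect it by a CUSUM procedure.

The CUSUM procedure is due to Page [4]. For independent observations, Lorden [5] proved that the best worst-case delay is logarithmic in the average run length, and Moustakides [6] proved that CUSUM is exactly optimal. El Karoui, Loisel and Salhi [7] obtained exact optimality for a proportional change in a stochastic intensity, with time counted in events. The work [3] takes up this criterion for processes with simultaneous jumps. An attractive feature of [3, 7] is that the stated performance does not depend on the dynamics of the intensity. However, the detector must know the intensity, and in the marked model this requires every volume.

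This paper asks whether that requirement can be dropped. The question arises when hidden orders obscure the executed volume, or when the mark represents an unobserved capacity to trigger further trades. It also measures what the marks of [3] contribute to detection.

Earlier work suggests that hiding the marks should cost only a constant factor. Lai [8] extends the logarithmic law to dependent observations under uniform conditions on the likelihood ratio, and Pergamenchtchikov and Tartakovsky [9] use weaker conditions for less conservative delay criteria. Fuh [10] establishes the logarithmic law for hidden Markov models with finitely many states. Wang et al. [11] develop CUSUM for Hawkes networks whose intensity is determined by the observed events. Brandenberger, Mossel and Sridhar [12] treat a completely unknown rate and find the smallest jump that can be detected, without a run length constraint.

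We show that the cost can be unbounded. For a one-dimensional version of the model of [3], we find the exact order of the minimax delay for every $\eta>0$. It is logarithmic for $\eta\le1$ and a higher power of the logarithm for $\eta>1$. In the second case, a loss of liquidity takes longer to detect than a recovery, by an unbounded factor. For Pareto volumes, which are often reported for traded quantities [13], the delay grows as a power of the run length, even when the impact function is concave. We are not aware of earlier bounds of these orders for this problem.

The reason is that a change may occur just after an order of very large, unseen volume. Multiplying the intensity by $\rho$ then looks almost the same as multiplying the impact of that order by $\rho$. The two explanations differ only in the speed at which the ensuing burst decays. When $\rho>1$, further hidden large orders can imitate the slower decay too. Our lower bound combines this construction with the change-of-measure scheme of Lai [8]. Our detector measures the decay through a difference of local rate estimates, in the spirit of the discrete derivatives of [12].

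Section 2 describes the model. Section 3 formulates the detection problem and states the results. Section 4 explains the exponents and gives examples, and Section 5 discusses the scope of the results. The proofs are in the appendix.

## 2 Trades-Through Modelling with Hidden Volumes

Orders arrive at times $0=t_0<t_1<t_2<\cdots$ and carry i.i.d. volumes $v_1,v_2,\dots$. Fix $\eta>0$ and a branching ratio $\alpha\in(0,1)$. The *impact* of the $i$-th order is
$$\xi_i=a\,v_i^\eta,\qquad a=\alpha/\mathbb E(v_1^\eta),$$
so that $\mathbb E\xi_i=\alpha$. The excitation and the reference intensity are
$$X(t)=\sum_{i\ge1:\,t_i\le t}\xi_ie^{-(t-t_i)},\qquad \lambda(t)=\mu(t)+X(t^-).$$
The baseline $\mu$ is a known deterministic measurable function with $0<\underline\mu\le\mu\le\bar\mu<\infty$. Taking the decay rate equal to one only fixes the unit of time. We shall often use the balance equation
$$X(t)-X(s)=\sum_{s<t_i\le t}\xi_i-\int_s^tX(u)\,du .\tag{1}$$

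**Assumptions 2.1.** One of the following holds.

* **(E)** The volumes are exponential: $\mathbb P(v_1>x)=e^{-x}$. We write $\bar\eta=\max(\eta,1)$.
* **(P)** The volumes are Pareto: $\mathbb P(v_1>x)=x^{-\nu}$ for $x\ge1$, with $\kappa:=\nu/\eta>1$.

**Definition 2.1 (Trades-through).** Fix $0=q_1<\dots<q_D<\infty$. An order is a trade-through of limit $j$ if its volume exceeds $q_j$. Its *depth* is the number of such limits. We set
$$N^j(t)=\#\{i\ge1:t_i\le t,\ v_i>q_j\},\qquad N=N^1,\qquad S=\sum_{j=1}^DN^j .$$

The processes $N^j$ jump simultaneously, and each order adds between $1$ and $D$ to $S$. We denote by $\mathcal F$ the filtration generated by the times and volumes. We denote by $\mathcal G\subset\mathcal F$ the filtration generated by $N^1,\dots,N^D$.

**Remark 2.1.** Under (E), the intensity of $N$ is that of one side of the book in [3], with the cross-excitation set to zero. The calibration in [3] finds cross-excitation weak compared with self-excitation.

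Fix $\rho>0$ with $\rho\ne1$. For a disorder time $\theta$, put $r(t)=1$ for $t\le\theta$ and $r(t)=\rho$ for $t>\theta$. Under $\mathbb P^\theta$, the process $N$ has $\mathcal F$-intensity $r\lambda$, and the law of the volumes is unchanged. We write $\mathbb P=\mathbb P^\infty$.

Concretely, take standard exponential variables $e_1,e_2,\dots$, independent of each other and of the volumes, and define the times successively by
$$\int_{t_{i-1}}^{t_i}r(u)\lambda(u)\,du=e_i .\tag{2}$$
Since the impacts have finite mean, $\mathbb E^\theta N(t)<\infty$ for every $t$. We do not require $\rho\alpha<1$. We use without further comment the standard facts on compensators and likelihoods of point processes [14].

## 3 Sequential Change-Point Detection: the Minimax Delay Without the Volumes

For $\mathcal H\in\{\mathcal F,\mathcal G\}$, the event-count Lorden criterion of [3, 7] is
$$\widetilde C_{\mathcal H}(\tau)=\sup_{\theta\ge0}\ \operatorname{ess\,sup}\ \mathbb E^\theta\big[(S(\tau)-S(\theta))^+\mid\mathcal H_\theta\big].$$
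By the tower property, $\widetilde C_{\mathcal G}\le\widetilde C_{\mathcal F}$. We work on an infinite horizon and study
$$\Delta_{\mathcal H}(\pi)=\inf\big\{\widetilde C_{\mathcal H}(\tau):\ \tau\text{ is an }\mathcal H\text{-stopping time and }\mathbb E\,S(\tau)\ge\pi\big\}.$$

Throughout, $c$ and $C$ are positive constants that depend only on the model and on $\rho$, and may change from line to line. We write $f\asymp g$ if $cg\le f\le Cg$ for all large values of the argument.

The benchmark is the case of observed volumes. It is essentially contained in [7], and we include a short proof for completeness.

**Proposition 3.1.** *Under (E) or (P), $\Delta_{\mathcal F}(\pi)\asymp\log\pi$.*

*Proof.* See Appendix A.1. ∎

Under (E), define
$$\gamma=\frac{2\bar\eta+1}{3}\quad\text{if }\rho<1,\qquad\qquad \gamma=\frac{(2\bar\eta-1)(\bar\eta+1)}{3\bar\eta-1}\quad\text{if }\rho>1 .\tag{3}$$
Thus $\gamma=1$ for $\eta\le1$, and $1<\gamma<\eta$ for $\eta>1$.

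**Theorem 3.1 (Lower bound).** *For all large $\pi$, every $\mathcal G$-stopping time $\tau$ with $\mathbb E\,S(\tau)\ge\pi$ satisfies*
$$\widetilde C_{\mathcal G}(\tau)\ge\begin{cases}c\,(\log\pi)^\gamma&\text{under (E)},\\ c\,\pi^{2/(3\kappa)}&\text{under (P)}.\end{cases}$$

*Proof.* See Appendix A.2. ∎

**Remark 3.1.** The result of [7] cannot be applied in the filtration $\mathcal G$. The $\mathcal G$-intensity after the change is $\rho\,\mathbb E^\theta[\lambda(t)\mid\mathcal G_{t^-}]$, and the conditional expectation itself depends on $\theta$. The change is therefore no longer proportional.

We now construct a rule whose delay matches Theorem 3.1, up to a factor $(\log\pi)^{1/3}$ under (P). It tests the balance equation (1), with the impacts replaced by their mean and the intensity replaced by local estimates. Put $h=\alpha|\rho-1|/2$ and $\bar\rho=\max(\rho,1)$, and fix an integer $K>9\bar\rho/h$.

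**Definition 3.1 (Balance rule).** Let $w,J\ge1$ be integers and let $M>0$. Cut the sequence of orders into consecutive *blocks* of $(K+2)w$ orders. For the block that follows $t_j$, set
$$u_0=t_j,\qquad u_1=t_{j+w},\qquad u_2=t_{j+(K+1)w},\qquad u_3=t_{j+(K+2)w},$$
$$\hat\lambda_-=\frac{w}{u_1-u_0},\qquad\hat\lambda_+=\frac{w}{u_3-u_2},\qquad Z=\hat\lambda_+-\hat\lambda_-+(1-\alpha)Kw-\int_{u_1}^{u_2}\mu(u)\,du .$$
The block is *saturated* if $\max(\hat\lambda_-,\hat\lambda_+)>M$. It is *flagged* if $\operatorname{sgn}(\rho-1)\,Z\ge hKw$.

Cut the sequence of blocks into consecutive *groups* of $J$ blocks. The stopping time $T_{\rm B}$ is the end of the first group in which some block is saturated or at least half of the blocks are flagged.

Under (E), the parameters are functions of one integer $k$:
$$M=k^{\bar\eta},\qquad (w,J)=\begin{cases}\big(\lfloor k^{(2\bar\eta+1)/3}\rfloor,\ 1\big)&\text{if }\rho<1,\\[2pt] \big(\lfloor k^{2\bar\eta^2/(3\bar\eta-1)}\rfloor,\ \lceil k^{(\bar\eta-1)/(3\bar\eta-1)}\rceil\big)&\text{if }\rho>1.\end{cases}\tag{4}$$
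They satisfy
$$k\le w\le M,\qquad \frac{Jw^3}{M^2}\asymp k,\qquad Jw\asymp k^\gamma,\qquad\text{and}\quad Jw^{1/\bar\eta}\asymp k\ \text{ if }\rho>1 .\tag{5}$$

**Theorem 3.2 (Upper bound).** *Let $R$ be a sufficiently large constant and let $k=\lceil R\log\pi\rceil$. Under (E), choose $M,w,J$ by (4). Under (P), choose $M=R\pi^{1/\kappa}$, $w=\lfloor(kM^2)^{1/3}\rfloor$ and $J=\lceil R\rceil$. Then, for all large $\pi$, we have $\mathbb E\,S(T_{\rm B})\ge\pi$ and*
$$\widetilde C_{\mathcal F}(T_{\rm B})\le\begin{cases}C\,(\log\pi)^\gamma&\text{under (E)},\\ C\,\pi^{2/(3\kappa)}(\log\pi)^{1/3}&\text{under (P)}.\end{cases}$$

*Proof.* See Appendix A.3. ∎

**Corollary 3.1.** *Under (E), $\Delta_{\mathcal G}(\pi)\asymp(\log\pi)^\gamma$. Under (P), for all large $\pi$,*
$$c\,\pi^{2/(3\kappa)}\le\Delta_{\mathcal G}(\pi)\le C\,\pi^{2/(3\kappa)}(\log\pi)^{1/3}.$$

**Remark 3.2.** The lower bound concerns the smaller criterion $\widetilde C_{\mathcal G}$, and the upper bound concerns the larger criterion $\widetilde C_{\mathcal F}$. The same bounds therefore hold whether the worst case is taken over observed histories or over complete ones.

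**Remark 3.3.** The proof of Theorem 3.1 alters only the volumes above a fixed level, which may be chosen freely. The theorem therefore remains true if the detector also observes $\min(v_i,q)$ for any fixed $q$, with a constant depending on $q$.

## 4 Interpretation and Examples

The following computation explains the exponents. It is informal and is not used in the proofs.

Suppose that the change occurs at the start of a burst of height $M$. Over the next $w$ orders, the true intensity departs by about $w$ from that of an unchanged burst of height $\rho M$. The relative discrepancy is $w/M$, so these orders carry information of order $w^3/M^2$.

Under (E) with $\eta>1$, a burst of height $M$ has probability about $\exp(-cM^{1/\eta})$. The detector can afford to stop on bursts much higher than $(\log\pi)^\eta$, but not on much lower ones. Solving $w^3/M^2=\log\pi$ at this height gives the exponent $(2\eta+1)/3$.

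When $\rho>1$, the unchanged burst falls behind the true one, and it can catch up through a hidden impact of size $w$. The logarithmic cost of such an impact is $w^{1/\eta}$. The cheapest imitation inserts one every $w$ orders, where $w^{1/\eta}=w^3/M^2$. It can be sustained $J=\log\pi/w^{1/\eta}$ times, and $Jw$ gives the second exponent in (3). This imitation is unavailable for $\rho<1$, because impacts are positive.

| Exponent of $\log\pi$ under (E) | $\eta\le1$ | $\eta=3/2$ | $\eta=2$ | $\eta=3$ |
|---|---|---|---|---|
| Volumes observed | $1$ | $1$ | $1$ | $1$ |
| Volumes hidden, $\rho<1$ | $1$ | $4/3$ | $5/3$ | $7/3$ |
| Volumes hidden, $\rho>1$ | $1$ | $10/7$ | $9/5$ | $5/2$ |

Under (P), the critical height is $M=\pi^{1/\kappa}$, and even one unit of information requires $M^{2/3}$ orders. For example, take the tail index $\nu=3/2$ reported in [13] and the concave impact $\eta=1/2$. Hiding the volumes then raises the minimax delay from order $\log\pi$ to $\pi^{2/9+o(1)}$.

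## 5 Conclusion and Discussion

The logarithmic delay that underlies the methodology of [3] depends on observing the marks. In the one-dimensional model with exponential volumes, it extends to the filtration of the counting processes exactly when the impact function is at most linear. With Pareto volumes it does not extend for any $0<\eta<\nu$. In the cases where it fails, no filtering of the intensity and no fixed number of observed limits can restore it.

The results concern orders of magnitude as $\pi\to\infty$. We do not identify the constants, and we make no claim about the regime of any particular stock. The lower bounds arise from rare histories, which Lorden's criterion takes into account and an average criterion would discount. Under (P), a factor $(\log\pi)^{1/3}$ separates our bounds. We have not treated the bivariate model with cross-excitation and several decay rates.

## A Appendix

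### A.1 Proof of Proposition 3.1

We first find a time at which a given rule is unlikely to stop soon and the excitation is moderate. This adapts an argument of Lai [8].

**Lemma 1.** *There is a constant $C_0$ with the following property. For every $T>0$ and every $\mathcal F$-stopping time $\tau$ with $\mathbb E\,S(\tau)\ge\pi$, there is a deterministic $s\ge0$ such that $\mathbb P(\tau>s)>0$ and*
$$\mathbb E[X(s)\mid\tau>s]\le C_0,\qquad \mathbb P(\tau\le s+T\mid\tau>s)\le C_0T/\pi .$$

*Proof.* Take expectations in (1) between $0$ and $\tau\wedge n$. Since $X\ge0$, we obtain $\mathbb E\int_0^{\tau\wedge n}X\le\alpha\,\mathbb E\int_0^{\tau\wedge n}\lambda$. With $\ell=\bar\mu/(1-\alpha)$ and $m=\mathbb E(\tau\wedge n)$, it follows that
$$\mathbb E\,N(\tau\wedge n)=\mathbb E\int_0^{\tau\wedge n}\lambda\le\ell m .$$
For $n$ large the left side is at least $\pi/(2D)$, so $m\ge\pi/(2D\ell)$.

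Draw $s$ from the probability density $\mathbb P(\tau>s)/m$ on $[0,n]$. The two conditional quantities in the statement then have means at most $\ell$ and $T/m$. By Markov's inequality, some $s$ makes both of them at most three times these bounds. Take $C_0=6D\ell$. ∎

*Proof of Proposition 3.1.* For the lower bound, let $L=\lfloor\varepsilon\log\pi\rfloor$ and apply Lemma 1 with $T=2L/(\rho\underline\mu)$. Let $\sigma$ be the time of the $L$-th order after $s$.

Under $\mathbb P^s$ and given $\mathcal F_s$, the variable $I=\int_s^\sigma\rho\lambda$ is a sum of $L$ independent standard exponentials. On $\{I\le2L\}$ we have $\sigma\le s+T$, and the likelihood ratio on $\mathcal F_\sigma$ is $\rho^Le^{-(1-1/\rho)I}\le e^{CL}$. Hence
$$\mathbb P^s(\tau<\sigma\mid\tau>s)\le o(1)+e^{CL}C_0T/\pi .$$
For small $\varepsilon$ this tends to zero, so $\widetilde C_{\mathcal F}(\tau)\ge L/2$ for large $\pi$.

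For the upper bound, cut the orders into consecutive runs of $w=\lceil R\log\pi\rceil$. Stop at the end of the first run over which $|\int\lambda-w|\ge w|1-1/\rho|/2$. By (2) and Chernoff's bound, under $\mathbb P$ the runs trigger independently, each with probability at most $2e^{-cw}$. This is at most $1/\pi$ when $R$ is large. Runs that start after $\theta$ trigger independently with probability tending to one. The delay is therefore at most $3Dw$. ∎

### A.2 Proof of Theorem 3.1

The lower bound in Appendix A.1 conditions only on $\{\tau>s\}$. If $\tau$ is a $\mathcal G$-stopping time, this event belongs to $\mathcal G_s$, so the same argument gives $\widetilde C_{\mathcal G}(\tau)\ge c\log\pi$. This settles (E) with $\eta\le1$.

In the remaining cases we use the following parameters.

* Under (E) with $\eta>1$, $k$ is a large integer and $M,w,J$ are given by (4).
* Under (P), $k=\lceil\kappa\rceil+2$ is fixed, $M$ is large, $w=\lfloor M^{2/3}\rfloor$ and $J=1$.

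Set $L=Jw$ and $\delta=k/M$. In both cases, as $M\to\infty$,
$$\delta\to0,\qquad k+\log M+J=o(w),\qquad L=o(M),\qquad Lw^2/M^2\le Ck .\tag{6}$$
All estimates below hold for $M$ large, uniformly in $\tau$ and $\pi$. We relate $M$ to $\pi$ only at the end.

Let $\tau$ be a $\mathcal G$-stopping time with $\mathbb E\,S(\tau)\ge\pi$. Take $s$ from Lemma 1 with $T=3$, and write $\mathbb Q=\mathbb P(\cdot\mid\tau>s)$ and $x=X(s)$.

For $\theta=s+1+j\delta$ with $1\le j\le\lfloor1/\delta\rfloor$, consider the event
$$A=\{\text{no order in }(s,\theta-\delta],\ \text{exactly }k\text{ orders in }(\theta-\delta,\theta]\}.$$
These events are disjoint for different $j$, and there are at least $1/(2\delta)$ of them. We can therefore fix one such $\theta\le s+2$ for which
$$\mathbb Q(A\cap\{\tau\le s+3\})\le6C_0\delta/\pi .\tag{7}$$
Write $\mathbb Q^\theta=\mathbb P^\theta(\cdot\mid\tau>s)$. It agrees with $\mathbb Q$ on $\mathcal F_\theta$.

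In the rest of this subsection, the orders after $s$ are renumbered $1,2,\dots$. Given $\mathcal F_s$, their impacts are i.i.d., with a density that we denote by $f$. Given also $\xi=(\xi_1,\dots,\xi_{k+L})$, the times $\mathbf t=(t_1,\dots,t_{k+L})$ have, under $\mathbb P^\theta$, the density
$$p^\theta_\xi(\mathbf t)=\prod_{i=1}^{k+L}r(t_i)\lambda_\xi(t_i)\ \exp\Big(-\int_s^{t_{k+L}}r\lambda_\xi\Big),\tag{8}$$
where
$$\lambda_\xi(t)=\mu(t)+xe^{-(t-s)}+\sum_{t_i<t}\xi_ie^{-(t-t_i)} .$$
Under $\mathbb P$, the density $p_\xi$ is given by the same formula with $r\equiv1$.

The next lemma shows that observing $A$ reveals a burst of height of order $M$. Put $\Xi=\xi_1+\dots+\xi_k$.

**Lemma 2.** *We have $\mathbb Q(A)\ge\delta e^{-C_1k}$ under (E), and $\mathbb Q(A)\ge c\,\delta M^{-\kappa}$ under (P). Moreover, there is an $\mathcal F_\theta$-measurable event $G_0\subset A$ with $\mathbb Q(G_0\mid A)\ge9/10$ on which*
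$$x\le w,\qquad c_2M\le\Xi\le C_2M,\qquad\text{and, under (E),}\quad v_1+\dots+v_k\le C_3k .$$

*Proof.* By Lemma 1, $\mathbb Q(x\le2C_0)\ge1/2$. Suppose that $x\le2C_0$, that $\xi_1\in[M,2M]$, and that $\xi_2,\dots,\xi_k\le2$. The conditions on the impacts have probability at least $2^{-k}\,\mathbb P(M\le\xi_1\le2M)$.

Consider the configurations in $A$ with $t_1$ in the first half of $(\theta-\delta,\theta]$ and $t_2,\dots,t_k$ in the second half. They have volume $(\delta/2)^k/(k-1)!$. On them $\int_s^\theta\lambda_\xi\le Ck$, so their density is at least $\underline\mu\,(M/e)^{k-1}e^{-Ck}$. Since $\delta M=k$, we get
$$\mathbb Q(A)\ge\delta e^{-Ck}\,\mathbb P(M\le\xi_1\le2M).$$
The last probability is at least $e^{-Ck}$ under (E), and at least $cM^{-\kappa}$ under (P). This proves the first assertion.

For the second, note that $A$ requires three things:

* No order falls in $(s,s+1]$. This has probability at most $e^{-x/2}$.
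* The first order falls in a given interval of length $\delta$, while the intensity is at most $\bar\mu+x$.
* The next $k-1$ orders follow within time $\delta$, while the intensity is at most $\bar\mu+x+\Xi$.

Thus
$$\mathbb P(A\mid\mathcal F_s,\xi)\le\delta\,e^{-x/2}(\bar\mu+x)\,\min\Big\{1,\frac{[\delta(\bar\mu+x+\Xi)]^{k-1}}{(k-1)!}\Big\}.\tag{9}$$
In particular, $\mathbb Q(A,\ x>w)\le C\delta e^{-w/4}$, which is $o(\mathbb Q(A))$ by (6).

*Case (E).* By (9) and Chernoff's bound,
$$\mathbb Q(A,\ v_1+\dots+v_k>C_3k)\le C\delta\,2^ke^{-C_3k/2}.$$
For fixed $c_2$ and large $M$ we have $\bar\mu+w\le c_2M$, so (9) also gives
$$\mathbb Q(A,\ x\le w,\ \Xi<c_2M)\le C\delta\,e^k(2c_2)^{k-1}.$$
Both bounds are $o(\mathbb Q(A))$ if $C_3$ is large and $c_2$ is small. Finally, $\eta>1$ gives $\Xi\le a(v_1+\dots+v_k)^\eta$, so we may take $C_2=aC_3^\eta$.

*Case (P).* Here $\mathbb P(\Xi>y)\le Cy^{-\kappa}$, and (9) gives
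$$\mathbb Q(A,\ \Xi>C_2M)\le C\,C_2^{-\kappa}\,\delta M^{-\kappa}.$$
The right side of (9) is also at most $C\delta^k(1+\Xi)^{k-1}$. Since $k-1>\kappa$, integrating the tail of $\Xi$ yields
$$\mathbb Q(A,\ \Xi<c_2M)\le C\delta^k(c_2M)^{k-1-\kappa}\le C\,c_2^{\,k-1-\kappa}\,\delta M^{-\kappa}.$$
It remains to choose $C_2$ large and $c_2$ small. ∎

We now construct impacts that explain the same observations without any change. Put $z=\max(1,a,aq_D^\eta)$, and call an order *large* if its impact exceeds $z$. Large orders have depth $D$.

**Definition A.1.** Define $\xi'=\Phi(\xi)$ as follows.

1. If $i\le k$ and order $i$ is large, set $\xi_i'=z+\rho(\xi_i-z)$.
2. Under (E) with $\rho>1$, cut the indices $k+1,\dots,k+L$ into $J$ consecutive runs of length $w$. In each run, add $(\rho-1)\alpha w$ to the impact of the first large order, if there is one.
3. Leave all other impacts unchanged.

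The map $\Phi$ preserves the set of large orders and all depths. Once that set is fixed, $\Phi$ is affine and invertible. Hence $\Phi$ is injective, and its Jacobian satisfies $\det\Phi'\ge\min(1,\rho)^k$.

**Lemma 3.** *There is an event $G\subset A$ with $\mathbb Q^\theta(G\mid A)\ge3/4$ on which $t_{k+L}\le s+3$ and*
$$p^\theta_\xi(\mathbf t)\prod_if(\xi_i)\ \le\ e^{C_4k}\ p_{\xi'}(\mathbf t)\prod_if(\xi_i')\ \det\Phi'(\xi).\tag{10}$$

*Proof.* **Step 1: the density of the impacts.** The density $f$ decreases on $(z,\infty)$. If $\rho<1$, this gives $f(\xi_i')\ge f(\xi_i)$ for all $i$.

Let $\rho>1$. For a large order $i\le k$, we have $f(\xi_i')\ge f(\rho\xi_i)$. Under (P) this is at least $cf(\xi_i)$. Under (E), $f(y)$ is proportional to $y^{1/\eta-1}e^{-(y/a)^{1/\eta}}$, so $f(\rho\xi_i)\ge\rho^{-1}e^{-\rho v_i}f(\xi_i)$.

Still under (E), let $b=(\rho-1)\alpha w$ and $y>z$. Subadditivity of $y\mapsto y^{1/\eta}$ gives
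$$\frac{f(y+b)}{f(y)}\ge\frac{e^{-(b/a)^{1/\eta}}}{1+b}\ge e^{-Cw^{1/\eta}}.$$
At most $J$ impacts receive this addition, and $Jw^{1/\eta}\le Ck$ by (5).

In every case, therefore, on $G_0$,
$$\prod_if(\xi_i)\le e^{Ck}\prod_if(\xi_i')\ \det\Phi'(\xi).\tag{11}$$

**Step 2: the times before $\theta$.** We have $\lambda_{\xi'}\ge\min(1,\rho)\lambda_\xi$. On $G_0$ we also have
$$\int_s^\theta|\lambda_{\xi'}-\lambda_\xi|\le\delta\,|\rho-1|\,\Xi\le Ck .$$
By (8), the interval $(s,\theta]$ contributes a factor of at most $e^{Ck}$ to $p^\theta_\xi/p_{\xi'}$.

**Step 3: the intensities after $\theta$.** Under (E) with $\rho>1$, let $G_1$ be the event that each of the $J$ runs contains a large order and that
$$\max_{m\le L}\Big|\sum_{i=k+1}^{k+m}(\xi_i-\alpha)\Big|\le w .$$
By Kolmogorov's inequality, its complement has probability at most $Je^{-cw}+CJ/w=o(1)$.

In the other cases $L=w$, and we take $G_1=\{\xi_{k+1}+\dots+\xi_{k+w}\le w\}$. Its probability tends to one by the law of large numbers. In all cases $G_1$ is independent of $\mathcal F_\theta$, conditionally on $A$.

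We claim that, on $G_1$,
$$\max_{m\le k+L}\Big|\sum_{i\le m}(\rho\xi_i-\xi_i')\Big|\le Cw .\tag{12}$$
Each of the first $k\le w$ terms has absolute value at most $|\rho-1|z$. When item 2 of Definition A.1 does not apply, the later terms equal $(\rho-1)\xi_i$, and (12) follows. When it applies, the number $n_m$ of additions among orders $k+1,\dots,k+m$ satisfies $|wn_m-m|\le w$. The corresponding terms sum to
$$(\rho-1)\Big(\sum_{i=k+1}^{k+m}\xi_i-\alpha wn_m\Big),$$
and (12) follows again.

Now
$$\rho\lambda_\xi(t)-\lambda_{\xi'}(t)=(\rho-1)\big(\mu(t)+xe^{-(t-s)}\big)+\sum_{t_i<t}(\rho\xi_i-\xi_i')e^{-(t-t_i)} .$$
The weights $e^{-(t-t_i)}$ increase with $i$ and are at most one. By summation by parts and (12), this difference is at most $Cw$ in absolute value for $t\le t_{k+L}$, on $G_0\cap G_1$.

On $G_0$ we also have $\lambda_\xi\ge e^{-2}c_2M$ throughout $(\theta,\theta+1]$. Put $\sigma=t_{k+L}\wedge(\theta+1)$ and $\varphi=\lambda_{\xi'}/(\rho\lambda_\xi)$. Then, on $G_0\cap G_1$,
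$$|\varphi-1|\le\epsilon:=Cw/M\le1/2\qquad\text{on }(\theta,\sigma].$$

**Step 4: the times after $\theta$.** Work under $\mathbb P^\theta$, conditionally on $\mathcal F_\theta$ and $\xi$, on the event $G_0\cap G_1$. By construction (2), $N$ still has intensity $\rho\lambda_\xi$ on $(\theta,\sigma]$. Thus $\int_\theta^\sigma\rho\lambda_\xi$ has conditional mean at most $L$.

If $t_{k+L}>\theta+1$, this integral is at least $cM$. That event therefore has conditional probability at most $CL/M=o(1)$.

The contribution of $(\theta,\sigma]$ to $\log(p^\theta_\xi/p_{\xi'})$ is
$$\Gamma=-\int_\theta^\sigma\log\varphi\,\big(dN-\rho\lambda_\xi\,dt\big)+\int_\theta^\sigma(\varphi-1-\log\varphi)\,\rho\lambda_\xi\,dt .$$
The first term is centred, with variance at most $4\epsilon^2L$. The second is nonnegative, with mean at most $\epsilon^2L$. By (6), the conditional mean of $|\Gamma|$ is at most $C'k$ for a constant $C'$.

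Set
$$G=G_0\cap G_1\cap\{t_{k+L}\le\theta+1,\ \Gamma\le10C'k\}.$$
Then $\mathbb Q^\theta(G\mid A)\ge8/10-o(1)$. On $G$, the bound on $\Gamma$, together with (11) and Step 2, gives (10). ∎

*Proof of Theorem 3.1.* Let
$$B=A\cap\{s<\tau<t_{k+L},\ \tau\le s+3\}.$$
Since $\tau$ is a $\mathcal G$-stopping time, the indicator of $B$ depends only on the history up to $s$, the times $\mathbf t$ and the corresponding depths. It is therefore unchanged when $\xi$ is replaced by $\Phi(\xi)$.

Integrate (10) over $B\cap G$, conditionally on $\mathcal F_s$, and change variables by the injective map $\Phi$. Together with (7), this gives
$$\mathbb Q^\theta(B\cap G)\le e^{C_4k}\,\mathbb Q(B)\le6C_0e^{C_4k}\delta/\pi .$$
On $G$, the inequalities $s<\tau<t_{k+L}$ imply $B$. Hence
$$\mathbb Q^\theta(\tau<t_{k+L}\mid A)\le\frac14+\frac{6C_0e^{C_4k}\delta}{\pi\,\mathbb Q(A)} .$$
By Lemma 2, the last term is at most $Ce^{(C_1+C_4)k}/\pi$ under (E), and at most $CM^\kappa/\pi$ under (P).

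Choose $k=\lfloor\varepsilon\log\pi\rfloor$ under (E) and $M=\varepsilon\pi^{1/\kappa}$ under (P). For a small constant $\varepsilon$ and large $\pi$, that term is at most $1/4$.

Thus, given the event $A\cap\{\tau>s\}\in\mathcal G_\theta$, we have $S(\tau)-S(\theta)\ge L$ with $\mathbb P^\theta$-probability at least $1/2$. It follows that $\widetilde C_{\mathcal G}(\tau)\ge L/2$. Finally, $L\asymp(\log\pi)^\gamma$ under (E) by (5), and $L\asymp\pi^{2/(3\kappa)}$ under (P). ∎

### A.3 Proof of Theorem 3.2

To treat both volume laws together, set
$$\psi(y)=y^{1/\bar\eta},\quad m_\pi=(\log\pi)^{\bar\eta}\quad\text{under (E)},\qquad\qquad\psi(y)=\log(1+y),\quad m_\pi=\pi^{1/\kappa}\quad\text{under (P)}.$$
In both cases $\psi$ increases, $\psi(y)/y$ does not increase, and $\psi(1)\le1$. Moreover, there are $p\in(1,2]$ and $c_0>0$ such that
$$\mathbb E\big[\xi_1^{\,p}\,e^{c_0\psi(\xi_1)}\big]<\infty .\tag{13}$$
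The next lemma is a classical truncation estimate; see Nagaev [15].

**Lemma 4.** *For every $\varepsilon>0$ there is $c_\varepsilon>0$ such that, for $y\ge1$ and $u=c_\varepsilon\psi(y)/y$,*
$$\mathbb E\,e^{u(\xi_1\wedge y)}\le1+u(\alpha+\varepsilon).$$
*Consequently $\mathbb P\big(\xi_1+\dots+\xi_n>(\alpha+2\varepsilon)n\big)\le Ce^{-c\psi(n)}$, with constants depending on $\varepsilon$.*

*Proof.* If $c_\varepsilon\le c_0$, then $u(\xi_1\wedge y)\le c_0\psi(\xi_1)$. Since $e^t\le1+t+t^pe^t$ for $t\ge0$, (13) bounds the expectation by $1+u\alpha+Cu^p$. As $u\le c_\varepsilon$, the first claim holds for $c_\varepsilon$ small.

Truncating at $y=n$ and applying Chernoff's bound, the probability in the second claim is at most $n\,\mathbb P(\xi_1>n)+e^{-\varepsilon c_\varepsilon\psi(n)}$. By (13), the first term is at most $Ce^{-c_0\psi(n)}$. ∎

**Lemma 5.** *Let $n=\lceil2\pi\rceil$. There is a constant $C_5$ such that, for large $\pi$,*
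$$\mathbb P\Big(\sup_{t\le t_n}\lambda(t)>C_5m_\pi\Big)\le\frac14 .$$

*Proof.* Let $\varepsilon=(1-\alpha)/2$ and $b=\bar\mu/\varepsilon$. Given $l\le n$, let $j\le l$ be the last index with $X(t_j^-)\le b$. It exists because $X(t_1^-)=0$.

For $j<i\le l$, we have $X>b$ on $(t_{i-1},t_i)$, and hence $X\ge(1-\varepsilon)\lambda$ there. By (1) and (2),
$$X(t_l)\le b+\xi_j+\sum_{i=j+1}^l\big(\xi_i-(1-\varepsilon)e_i\big).$$

Choose $y=Cm_\pi$ with $n\,\mathbb P(\xi_1>y)\le1/8$. Then $\psi(y)\ge c\log\pi$. Take $u$ as in Lemma 4. Since $\alpha+\varepsilon=1-\varepsilon$,
$$\mathbb E\exp\big(u(\xi_i\wedge y)-u(1-\varepsilon)e_i\big)\le1 .$$
Consider the sums $\sum_{i=j+1}^l(\xi_i\wedge y-(1-\varepsilon)e_i)$ with $j\le l\le n$. The probability that one of them exceeds $C'y$ is at most $n^2e^{-C'c_\varepsilon\psi(y)}$, which tends to zero for $C'$ large.

With probability at least $3/4$, therefore, $X(t_l)\le b+(1+C')y$ for all $l\le n$. Since $X$ decreases between orders, the lemma follows. ∎

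We turn to a single block. Let $E_-,E_0,E_+$ be the sums of the $e_i$ over its first $w$, middle $Kw$ and last $w$ orders. Let $\Xi_-,\Xi_0,\Xi_+$ be the corresponding sums of impacts. Define
$$\Omega_1=\big\{|E_\pm-w|\le w^2/M,\ \ |E_0-Kw|\le w,\ \ \Xi_0\ge\alpha Kw-w\big\},$$
$$\Omega_2=\big\{\Xi_\pm\le w,\ \ \Xi_0\le\alpha Kw+w\big\}.$$
These events depend only on the variables $(e_i,\xi_i)$ of the block. They are thus independent from block to block, and their probabilities do not depend on $\theta$.

For $w\le M$,
$$\mathbb P(\Omega_1^c)\le Ce^{-cw^3/M^2},\qquad\mathbb P(\Omega_2^c)\le Ce^{-c\psi(w)} .\tag{14}$$
The first estimate is Chernoff's bound, applied to sums of exponentials and to the lower tail of a sum of nonnegative variables. The second is Lemma 4.

**Lemma 6.** *Let $\bar\mu\le w\le M$. Consider an unsaturated block on which $r$ is constant, and put*
$$Y=Z-(r-1)\Big(\alpha Kw+\int_{u_1}^{u_2}\mu\Big).$$
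*Then $Y>-hKw$ on $\Omega_1$, and $|Y|<hKw$ on $\Omega_1\cap\Omega_2$.*

*Proof.* Let $\bar\lambda_-$ and $\bar\lambda_+$ be the time averages of $\lambda$ over $(u_0,u_1]$ and $(u_2,u_3]$. By (2), $r\bar\lambda_\pm=\hat\lambda_\pm E_\pm/w$. Since $\hat\lambda_\pm\le M$, we get $|\hat\lambda_\pm-r\bar\lambda_\pm|\le w$ on $\Omega_1$.

Within either outer window, $X$ rises by at most $\Xi_\pm$ and falls by at most $E_\pm/r$. Hence
$$V:=r\big(\bar\lambda_+-X(u_2)\big)+r\big(X(u_1)-\bar\lambda_-\big)$$
satisfies
$$-E_--E_+-r\bar\mu\le V\le r(\Xi_-+\Xi_++\bar\mu).$$

On the middle part, (1) gives $r(X(u_2)-X(u_1))=r\Xi_0-E_0+r\int_{u_1}^{u_2}\mu$. Substituting into the definition of $Z$, we find
$$Y=r(\Xi_0-\alpha Kw)-(E_0-Kw)+V+(\hat\lambda_+-r\bar\lambda_+)-(\hat\lambda_--r\bar\lambda_-).$$
On $\Omega_1$ we have $E_\pm\le2w$, so $Y\ge-(7+2r)w$. On $\Omega_1\cap\Omega_2$ we also have $Y\le(3+4r)w$. Both constants are at most $9\bar\rho<hK$. ∎

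*Proof of Theorem 3.2.* Let
$$\chi=\frac{w^3}{M^2}\quad\text{if }\rho<1,\qquad\qquad\chi=\min\Big(\frac{w^3}{M^2},\psi(w)\Big)\quad\text{if }\rho>1 .$$
Take $R\ge1$. By (5) under (E), and directly under (P), we have $\chi\to\infty$ and, for large $\pi$,
$$M\ge Rm_\pi,\qquad R\log\pi\le w\le M,\qquad J\chi\ge cR\log\pi .$$
Here and in the false alarm estimate, $c$ does not depend on $R$.

**False alarms.** Under $\mathbb P$ we have $Z=Y$. Call a block *bad* if $\Omega_1$ fails when $\rho<1$, or if $\Omega_1\cap\Omega_2$ fails when $\rho>1$. By Lemma 6, a flagged block is saturated or bad.

By (14), blocks are bad independently, each with probability at most $Ce^{-c\chi}$. For large $\pi$, the probability that at least half of a given group is bad is therefore at most
$$2^J(Ce^{-c\chi})^{J/2}\le\pi^{-cR}.$$

Let $R\ge2C_5$ and $n=\lceil2\pi\rceil$. By Lemma 5, with probability at least $3/4$ we have $\lambda\le M/2$ up to $t_n$. On this event, a block completed by $t_n$ can be saturated only if $\min(E_-,E_+)<w/2$, which has probability at most $2e^{-cw}$. For $R$ large and then $\pi$ large, it follows that
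$$\mathbb P(T_{\rm B}\le t_n)\le\frac14+2ne^{-cw}+n\pi^{-cR}\le\frac12 .$$
Thus $\mathbb E\,S(T_{\rm B})\ge n/2\ge\pi$.

**Delay.** Fix $\theta$, and consider a block that starts after $\theta$ and satisfies $\Omega_1\cap\Omega_2$. If it is unsaturated, Lemma 6 with $r=\rho$ gives
$$\operatorname{sgn}(\rho-1)\,Z\ge|\rho-1|\,\alpha Kw-hKw=hKw .$$
Such a block is therefore saturated or flagged. Consequently, a group that starts after $\theta$ triggers the alarm whenever at least half of its blocks satisfy $\Omega_1\cap\Omega_2$. By (14) and Markov's inequality, this condition holds with probability at least $1/2$ for large $\pi$.

Let $L'=J(K+2)w$ be the number of orders in a group, and let $j$ be the first multiple of $L'$ with $t_j>\theta$. The index $j$ is a stopping time for the i.i.d. sequence $(e_i,\xi_i)$, and $\mathcal F_\theta\subset\mathcal F_{t_j}$. The groups after $t_j$ thus satisfy the preceding condition independently of each other and of $\mathcal F_\theta$.

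At most $L'$ orders fall in $(\theta,t_j]$, and at most two further groups are needed on average. Hence
$$\widetilde C_{\mathcal F}(T_{\rm B})\le3DJ(K+2)w .$$
The right side has order $(\log\pi)^\gamma$ under (E), by (5), and order $\pi^{2/(3\kappa)}(\log\pi)^{1/3}$ under (P). ∎
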